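\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\SRev}{\mathrm{SRev}}
\newcommand{\BRev}{\mathrm{BRev}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Simple Mechanisms\\ for Additive Buyers with Wealth Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study revenue maximization when the cost of spending money is private and nonlinear. A seller offers $m$ items to $n$ independent additive buyers. Each buyer has independent item values and, independently of them, a private convex cost for his expected payment. This model contains hard budgets, costly borrowing, and any concave utility for money with private wealth. Suppose marginal costs fall into $K$ scales. We show that a simple lottery mechanism, which is Bayesian incentive compatible and interim individually rational, earns an $\Omega(1/\log 2K)$ fraction of the optimal revenue for all $n$, $m$ and all finitely supported distributions. For one buyer, it sells lottery tickets either for separate items or for the grand bundle.

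For this class of mechanisms the bound is tight for every concave utility for money, already with one buyer and two i.i.d.\ items. Thus the worst-case loss is finite exactly when the marginal utility of money is bounded away from zero and infinity, and it is $\Theta(\log\log H)$ for logarithmic utility with wealth in $[1,H]$. Finally, for one unbudgeted buyer whose independent values are multiplied by an independent regular income factor, deterministic item prices or a bundle price achieve a constant approximation.
\end{abstract}

\section{Introduction}

Revenue-optimal selling is well understood for one item~\cite{Mye} and is notoriously complicated for several. The main positive message of the theory is that independence makes this complexity unnecessary. For an additive buyer with independent values, item prices or a single bundle price earn a constant fraction of the optimum~\cite{HN17,LY,BILW}. With correlated values, no such guarantee holds even for two items~\cite{HN19}.

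These results treat a dollar as equally costly to all buyers. Cheng, Gravin, Munagala and Wang~\cite{CGMW} asked what remains when buyers are financially constrained. They proved a constant approximation for one buyer whose hard budget is public, or is independent of his values and has a monotone hazard rate. They also observed that a budget that is arbitrarily correlated with the values can encode any correlated instance.

The usual effect of wealth lies between these two cases. A rich buyer and a poor buyer may have the same tastes, but each dollar costs the rich buyer less. His willingness to pay is then higher for all items at once, and it moves together with his budget. The textbook model is a buyer with private wealth $b$ who values his remaining money at $\ln(b-p)$ after paying $p$. This leads to the question of the present paper:

\begin{quote}
\em If tastes are independent across items, and wealth only changes how much a payment hurts, how much revenue do simple mechanisms lose?
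\end{quote}

We give each buyer a vector $v$ of independent item values and a private convex cost function $c$, drawn independently of $v$. His utility for allocation probabilities $x$ and expected payment $p$ is $v\cdot x-c(p)$. The benchmark is the best Bayesian incentive compatible (BIC), interim individually rational (IR) mechanism with nonnegative expected payments.

\subsection{Our Results and Techniques}

The answer depends on one number: how many \emph{scales} the marginal cost of money occupies. For now, the reader may think of the number of dyadic intervals $(2^{z-1},2^z]$ that contain a finite slope of some possible cost function. Definition~\ref{def:scales} is slightly more permissive.

We use two kinds of simple menus. A \emph{separate menu} sells lottery tickets for each item on its own price schedule. A \emph{voucher menu} has a single schedule: the more the buyer pays, the better his lottery over vouchers, which he redeems for items at fixed weights. When the weights are zero, it sells lottery tickets for the grand bundle, and we call it a \emph{bundle menu}. In a \emph{simple mechanism}, every buyer shops from his own randomly drawn simple menu, and conflicts are settled by lottery.

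\begin{theorem}\label{thm:main}
Consider any number of independent additive buyers with finitely supported types. Suppose each has independent item values and an independent private convex cost from a family with $K$ scales. Then some simple mechanism, which is BIC and interim IR, earns an $\Omega(1/\log 2K)$ fraction of the optimal revenue. For one buyer, a separate menu or a bundle menu does so.
\end{theorem}

Treating the scales one at a time would lose a factor of $K$. Theorem~\ref{thm:main} is exponentially better, and its loss is necessary.

\begin{theorem}\label{thm:lower}
Let $\mathcal C$ be any family of convex costs whose slopes at zero meet at least $K$ dyadic intervals. There is a buyer with two i.i.d.\ item values and an independent cost from $\mathcal C$ for whom every simple menu, and every deterministic menu, earns an $O(1/\log 2K)$ fraction of the optimal revenue.
\end{theorem}

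In earlier two-item separations, the magnitude of the value vector is correlated with its direction in a carefully designed way. In Theorem~\ref{thm:lower}, wealth and the two tastes are mutually independent. Because the theorem applies to any family, the two bounds determine the loss for every utility for money.

\begin{corollary}\label{cor:wealth}
For independent additive buyers with independent item values, consider the worst-case ratio between the optimal revenue and the revenue of the best simple mechanism, over all $n$, $m$ and finitely supported distributions.
\begin{enumerate}
\item[(a)] Let buyers have a concave, strictly increasing utility $\varphi$ for money, and private wealth independent of their item values. If $\varphi'$ meets exactly $K$ dyadic intervals, the ratio is $\Theta(\log 2K)$, with absolute constants. It is infinite if $K=\infty$.
\item[(b)] For $\varphi=\ln$ and wealth in $[1,H]$, the ratio is $\Theta(\log\log H)$.
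\item[(c)] Let buyers be quasi-linear up to a hard budget $b$, with values $\theta v_1,\dots,\theta v_m$. If $\theta\in[1,H]$ and the pair $(\theta,b)$ has an arbitrary distribution independent of $v$, the ratio is $\Theta(\log\log H)$.
\end{enumerate}
\end{corollary}

Hard budgets alone have $K=1$. In that special case, Theorem~\ref{thm:main} answers the two closing questions of~\cite{CGMW}, on many buyers and on arbitrary independent budgets, provided lotteries are allowed. Corollary~\ref{cor:wealth} shows that this constant guarantee is lost under the standard smooth models of wealth, such as logarithmic, power and exponential utility.

Our lower bound uses an irregular distribution of wealth. In the basic model where income multiplies all values, this is unavoidable.

\begin{theorem}\label{thm:regular}
Consider one quasi-linear additive buyer with no budget and values $\theta v_1,\dots,\theta v_m$. Suppose $\theta,v_1,\dots,v_m$ are independent, $\theta$ is regular, and the $v_j$ have arbitrary finite supports. Then deterministic item prices or a deterministic bundle price earn a constant fraction of the optimal revenue.
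\end{theorem}

The main step toward Theorem~\ref{thm:main} is to show that \emph{any} set of value profiles of probability at most $K^{-4}$ contributes only a constant multiple of the simple revenue. After discarding such a set, we can afford to compete with a seller who sees $v$ and screens only on $c$. Theorem~\ref{thm:lower} explains why this strong comparison is needed. With enough wealth levels, a menu can use one item as a yardstick for the buyer's taste for the other.

\subsection{Related Work}

\paragraph{\bf Simple Mechanisms.}
The constant approximation of Babaioff et al.~\cite{BILW} builds on Hart and Nisan~\cite{HN17} and on the core--tail decomposition of Li and Yao~\cite{LY}; see Huang~\cite{Hua} for a recent improvement of the constant. It extends to many buyers~\cite{Yao,CDW,CM,CZ}, subadditive values~\cite{RW}, and an \emph{additive} common component of values~\cite{BDHS}. All of these works assume quasi-linear utility. Armstrong~\cite{Arm99} studied a \emph{multiplicative} common component when there are many products. Theorems~\ref{thm:main},~\ref{thm:lower} and~\ref{thm:regular} give worst-case bounds for that model. Our lower bound uses the rapidly growing prices of~\cite{BCKW,HN19}.

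\paragraph{\bf Buyers with Budgets and Nonlinear Utility.}
The closest work is~\cite{CGMW}. Other approximations for hard budgets appear in~\cite{BGGM,CMM,Ala,DDW}. Nonlinear lottery schedules for a private budget go back to Che and Gale~\cite{CG}. They cannot be dispensed with: for one item and an independent private budget, a single per-unit price can lose an unbounded factor~\cite{FHL}. Carbajal and Mu'alem~\cite{CMu} prove a similar impossibility for finite menus under ex-post constraints. Our utility model is that of Babaioff, Cole, Hartline, Immorlica and Lucier~\cite{BCHIL}, who compare auction revenue to a posted-price benchmark. We know of no earlier guarantee for simple mechanisms against the optimal multi-item revenue under general private convex costs.

\paragraph{\bf Other Related Work.}
Voucher menus are related to cost-based tariffs~\cite{Arm96} and quota mechanisms~\cite{JS}. We pass from one buyer to many by Alaei's ex ante relaxation and rounding~\cite{Ala}. We also use the price-discounting argument usually attributed to Nisan, a correlation-gap argument~\cite{ADSY}, and a comparison for monotone mechanisms from~\cite{BHN}. We prove the versions we need.

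\section{Preliminaries}

\subsection{Optimal Mechanism Design}

There are $n$ buyers and one copy of each of $m$ items. A buyer's type is a pair $(v,c)$. Here $v\in\R_+^m$, and the \emph{cost} $c:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, finite near zero, strictly increasing where finite, and satisfies $c(0)=0$. Slopes of $c$ are right derivatives. The variables $v_1,\dots,v_m,c$ are independent, and so are the types of different buyers. Except in Section~\ref{sec:regular}, all distributions have finite support.

A report gives a buyer interim allocation probabilities $x\in[0,1]^m$ and an interim expected payment $p\ge0$. His utility is $v\cdot x-c(p)$. A mechanism is BIC and interim IR if truthful reporting maximizes this utility and makes it nonnegative. We allow the seller to begin by sending each buyer a private random signal, independent of the types. The buyer's expectations are then conditional on his signal. This only enlarges the benchmark. We write $\Rev$ for the supremum of the revenues of such mechanisms.

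A \emph{menu} is a compact set of options $(x,p)$ that contains $(0,0)$. The buyer picks a best option, breaking ties toward higher prices and then by a fixed rule. A menu is \emph{deterministic} if all its allocations are in $\{0,1\}^m$.

We use one external result~\cite{Mye}: any truthful, individually rational mechanism for selling one good to a quasi-linear buyer with value $W$ earns at most $\sup_t t\Pr[W\ge t]$.

\subsection{Simple Mechanisms}\label{sec:simple}

\begin{itemize}
\item A \emph{separate menu} lists finitely many \emph{tranches} for each item. A tranche has a quantity and a unit price, and the quantities for an item sum to at most $1$. The buyer purchases any part of each tranche. His allocation $x_j$ is the total quantity of item $j$ that he purchases.
\item A \emph{voucher menu} has weights $\beta\in\R_+^m$. A voucher of size $Q>0$ lets its holder take any $x\in[0,1]^m$ with $\beta\cdot x\le Q$, and a voucher of size $0$ gives nothing. The menu lists prices $0=p_0<\dots<p_T$ and, for each, a finite lottery over sizes. The first lottery is identically $0$, and each later one stochastically dominates its predecessor. The buyer pays any $p\in[0,p_T]$ and receives the linearly interpolated lottery. A \emph{bundle menu} is a voucher menu with $\beta=0$.
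\end{itemize}

We call these menus \emph{simple}, and write $g_v(Q)$ for the value of the best use of a voucher of size $Q$.

A \emph{simple mechanism} draws a simple menu for each buyer independently and shows it only to him. He chooses an option $(x,p)$, pays $p$, and requests each item $j$ with probability $x_j$. If $n=1$, all requests are granted. Otherwise each request is granted with probability exactly $1/2$, as described in Section~\ref{sec:many}. A buyer knows his payment when he chooses, so hard budgets are respected ex post.

\subsection{Scales}

\begin{definition}\label{def:scales}
A family of costs \emph{has $K$ scales} if there are rates $\lambda_1>\dots>\lambda_K>0$ with the following property. For every $c$ in the family and every $p>0$ with $c(4p)<\infty$, some $k$ satisfies $c(p)\le\lambda_kp\le c(4p)$.
\end{definition}

If $\sigma$ is the slope of $c$ at $p$, then $c(p)\le\sigma p$ and $c(4p)\ge3\sigma p$. So any rate in $[\sigma,2\sigma]$ works for $p$. In particular, if the slopes at all points $p>0$ with $c(4p)<\infty$ lie in $K$ dyadic intervals, the family has $K$ scales. Different buyers may have different rates.

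Let $\varphi$ be concave and strictly increasing on $(0,\infty)$. Set $\varphi(0)=\varphi(0+)$ and $\varphi=-\infty$ below zero, and let $\varphi'$ be the left derivative. A buyer with wealth $b>0$ has cost $c_b(p)=\varphi(b)-\varphi(b-p)$, whose slope at $p<b$ is $\varphi'(b-p)$.

\subsection{A Tail Bound}

The next lemma uses the first-passage argument behind the concentration lemma of~\cite{CGMW}. Its proof is in Appendix~\ref{apx:proofs}.

\begin{lemma}\label{lem:square}
Let $X_1,\dots,X_m\ge0$ be independent, $Y=\sum_jX_j$, and $S=Y-\max_jX_j$. Then $\Pr[S>2t]\le\Pr[Y>t]^2$ for all $t\ge0$.
\end{lemma}

\section{One Buyer}\label{sec:one}

In this section there is one buyer, whose possible costs have $K$ scales. To prepare for many buyers, we let item $j$ have an opportunity cost $\beta_j\ge0$ for the seller.

A menu is \emph{$\beta$-safe} if $\beta\cdot x\le p$ for all its options. It is \emph{$\beta$-simple} if it is a separate menu whose unit prices for each item $j$ are at least $\beta_j$, or a voucher menu with weights $\beta$ in which the price of each lottery equals its expected size. Every $\beta$-simple menu is $\beta$-safe.

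\begin{theorem}\label{thm:one}
Let $L=\lceil\log_2(8K^6)\rceil$ and $\gamma=2^{10}(324+4L)$. For every $\beta\in\R^m_+$ and every finite $64\beta$-safe menu $M_0$, some $(\beta/8)$-simple menu earns at least a $1/\gamma$ fraction of the revenue of $M_0$. This remains true if the buyer's values are halved when he faces the simple menu.
\end{theorem}

Taking $\beta=0$ gives Theorem~\ref{thm:main} for one buyer. We make no attempt to optimize constants.

\paragraph{\bf Overview of Our Approach.}
We first describe a menu by what $K$ buyers with linear costs, one for each rate, would spend on it. Up to constants, the real buyer's payment is bounded by a concave function of these amounts, and simple menus attain the bound.

Next, we charge this spending to the values of individual items and split the values into three groups. Very rare values are handled by Lemma~\ref{lem:square}. The other high values of an item fall into $L$ classes, and a separate menu can serve any one class. The remaining values have concentrated sums, and a voucher menu serves them all at once.

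\paragraph{\bf Linear Buyers.}
Let $M$ be $M_0$ with prices divided by $16$, so $M$ is $4\beta$-safe. For a value vector $v$, let $(x^k,D_k)\in M$ maximize $v\cdot x-\lambda_kp$, and set $(x^0,D_0)=(0,0)$. Adding the incentive constraints of consecutive rates shows that $D_k$ is nondecreasing. Define $\delta(v)\in\R_+^K$ by $\delta_k(v)=D_k-D_{k-1}$.

For a cost $c$, let $b_k=\sup\{p:c(p)\le\lambda_kp\}$ and $b_{K+1}=0$. Then $\infty\ge b_1\ge\dots\ge b_{K+1}$. For $d\in\R_+^K$, write $d_{\le k}=d_1+\dots+d_k$ and
\[
\Psi_c(d)=\max_{1\le k\le K}\min(d_{\le k},b_k),\qquad
\Phi_c(d)=\min_{0\le k\le K}\,(d_{\le k}+b_{k+1}).
\]
Let $\Psi=\E_c\Psi_c$ and $\Phi=\E_c\Phi_c$.

\begin{lemma}\label{lem:phi}
We have $\Psi_c\le\Phi_c\le2\Psi_c$. The function $\Phi$ is nondecreasing and concave, $\Phi(0)=0$, and for $d,e,f\in\R^K_+$,
\begin{equation}\label{eq:dr}
\Phi(d+e+f)-\Phi(d+e)\le\Phi(d+f)-\Phi(d).
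\end{equation}
In particular, $\Phi$ is subadditive.
\end{lemma}

\begin{definition}
A menu \emph{secures} $d\in\R_+^K$ at $v$ if the following holds for every $k$ and every option $(x,p)$ with $p<d_{\le k}$: for all small enough $\eps>0$, there is an option $(x',p+\eps)$ with $v\cdot(x'-x)\ge\lambda_k\eps$. The \emph{score} of a menu is $\E_v\sup\{\Phi(d): d\text{ is secured at }v\}$. Let $A$ be the supremum of the scores of $\beta$-simple menus.
\end{definition}

A random $\beta$-simple menu drawn independently of $v$ also has expected score at most $A$. Call a tranche of item $j$ \emph{$k$-cheap} if its unit price is at most $v_j/\lambda_k$. A separate menu secures $d$ whenever, for every $k$, the $k$-cheap tranches cost at least $d_{\le k}$ in total. Indeed, a buyer who spends less has not exhausted some $k$-cheap tranche of positive price.

\begin{lemma}\label{lem:translate}
The revenue of $M_0$ is at most $32\,\E\Psi(\delta(v))$. A menu of score $a$, with its prices divided by $8$, earns at least $a/16$, whether or not the values are halved.
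\end{lemma}

\paragraph{\bf Splitting the Values.}
Call item $j$ \emph{$k$-efficient} if $v_j\ge\lambda_k\beta_j$. The least such $k$, if there is one, is its \emph{band}. Let $Y_k$ be the total value of the $k$-efficient items.

\begin{lemma}\label{lem:charge}
For every $v$ there are $\delta^1(v),\dots,\delta^m(v)\in\R_+^K$ with sum $\delta(v)/2$ such that $\sum_k\lambda_k\delta^j_k(v)\le v_j$, and $\delta^j_k(v)>0$ only if $j$ is $k$-efficient.
\end{lemma}

Write $v_j$ as a nonincreasing function of a quantile $q_j$, where the $q_j$ are independent and uniform on $[0,1]$. A pair $(j,q)$ determines a value and at most one band. We measure a set of pairs by adding its Lebesgue measures over the items.

In each band $h$, \emph{mark} pairs in decreasing order of value until the marked measure reaches $8K$ or the band is exhausted. If it is exhausted, set $\tau_h=0$. Otherwise let $\tau_h$ be the value at which marking stops. In both cases, marked values in the band are at least $\tau_h$, and unmarked ones are at most $\tau_h$.

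Let $\pi_j$ be the marked measure of item $j$, so $\sum_j\pi_j\le8K^2$. The \emph{rank} of a marked pair $(j,q)$ is the measure of the marked pairs $(j,q')$ with $q'\le q$. The pair is in \emph{class} $\ell\in\{1,\dots,L\}$ if its rank is in $(2^{-\ell}\pi_j,2^{1-\ell}\pi_j]$. It is \emph{rare} if its rank is at most $2^{-L}\pi_j$. Define
\[
\delta^{(\ell)}=\sum_{j:\,(j,q_j)\text{ in class }\ell}\delta^j(v),
\qquad
\delta^{\core}=\sum_{j:\,(j,q_j)\text{ unmarked}}\delta^j(v).
\]

\begin{lemma}\label{lem:rare}
If $\mathcal E$ is any event determined by the quantiles and $\Pr[\mathcal E]\le K^{-4}$, then $\E[\Psi(\delta(v))\one_{\mathcal E}]\le28A$.
\end{lemma}

\begin{lemma}\label{lem:tail}
$\E\Phi(\delta^{(\ell)})\le2A$ for each class $\ell$.
\end{lemma}

\begin{lemma}\label{lem:core}
$\E\Phi(\delta^{\core})\le148A$.
\end{lemma}

We first derive the theorem. Lemma~\ref{lem:phi} is proved in Appendix~\ref{apx:proofs}, and the other lemmas in the subsections below.

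\begin{proof}[of Theorem~\ref{thm:one}]
Let $\mathcal E$ be the event that some $(j,q_j)$ is rare. Then $\Pr[\mathcal E]\le8K^22^{-L}\le K^{-4}$. Outside $\mathcal E$ we have $\delta(v)/2=\delta^{\core}+\sum_\ell\delta^{(\ell)}$. By Lemmas~\ref{lem:phi},~\ref{lem:rare},~\ref{lem:tail} and~\ref{lem:core},
\[
\E\Psi(\delta(v))\le28A+2\,\E\Phi(\delta^{\core})+2\sum_{\ell=1}^L\E\Phi(\delta^{(\ell)})\le(324+4L)A.
\]
Payments are bounded, so $A$ is finite by Lemma~\ref{lem:translate}. Take a $\beta$-simple menu of score at least $A/2$ and divide its prices by $8$. For a voucher menu, also divide the weights and sizes by $8$, which does not change the allocations. The result is $(\beta/8)$-simple. By Lemma~\ref{lem:translate} it earns at least $A/32$, while $M_0$ earns at most $32(324+4L)A$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:translate}}

Suppose type $(v,c)$ chooses $(x,P)\in M_0$ with $P>0$. Then $c(P)<\infty$, so some $k$ has $c(P/4)\le\lambda_kP/4\le c(P)$. In particular $b_k\ge P/4$. Every $(x',p')\in M_0$ with $p'\le P/2$ satisfies
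\[
v\cdot(x-x')\ge c(P)-c(P/2)\ge\frac{c(P)}2\ge\frac{\lambda_kP}8>\frac{\lambda_k(P-p')}{16}.
\]
So in $M$, the buyer with rate $\lambda_k$ rejects all such options, and $D_k>P/32$. Hence $P\le32\Psi_c(\delta(v))$. The first claim follows because $c$ and $v$ are independent.

Now let a menu secure $d$ at $v$, and divide its prices by $8$. Suppose a buyer with cost $c$ and values $v$ or $v/2$ pays less than $\min(d_{\le k}/8,b_k/2)$ for some $k$. The slope of $c$ at any $p\in(0,b_k/2)$ is at most $c(2p)/p\le2\lambda_k$. For small $\eps$, paying $\eps/8$ more therefore costs him at most $\lambda_k\eps/4$ and gains him at least $\lambda_k\eps/2$, a contradiction. So he pays at least $\Psi_c(d)/8\ge\Phi_c(d)/16$. \qed

\subsection{Proof of Lemma~\ref{lem:charge}}

Since $M$ is $4\beta$-safe,
\begin{equation}\label{eq:ineff}
\sum_{j\text{ not $k$-efficient}}v_jx^k_j\le\lambda_k\,\beta\cdot x^k\le\lambda_kD_k/4.
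\end{equation}
Also $\lambda_kD_k\le v\cdot x^k$, so $v\cdot x^k\le\frac43Y_k$. The buyer with rate $\lambda_i$ weakly prefers his option to the previous one, so $\lambda_i\delta_i(v)\le v\cdot(x^i-x^{i-1})$. Summing gives
\[
\sum_{i\le k}\lambda_i\delta_i(v)/2\le Y_k\qquad\text{for all }k.
\]
For $k=1,\dots,K$ in turn, withdraw a total of $\lambda_k\delta_k(v)/2$ from the unused values of the $k$-efficient items. The last inequality says that enough is available. Let $\lambda_k\delta_k^j(v)$ be the amount taken from item $j$ in step $k$. \qed

\subsection{Proof of Lemma~\ref{lem:rare}}

Let $S_k$ be $Y_k$ minus the largest value of a $k$-efficient item, with $S_k=0$ if there is none. We first show that one separate menu accounts for all spending except a part bounded in terms of $S_k$.

For each item $j$, take the lower convex envelope of the points $(x_j,p/2)$ with $(x,p)\in M$, and use its linear pieces as tranches. The envelope starts at the origin, and its slopes are at least $\beta_j$ because $M$ is $4\beta$-safe. So this menu is $\beta$-simple. Define $d(v)$ by letting $d_{\le k}(v)$ be the total price of its $k$-cheap tranches. Then $d(v)$ is secured, and $\E\Psi(d(v))\le A$. We claim that
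\begin{equation}\label{eq:nudge}
D_k\le4d_{\le k}(v)+4S_k/\lambda_k.
\end{equation}
If no item is $k$-efficient, then $\lambda_kD_k\le\frac43Y_k=0$. Otherwise let $j$ be the most valuable $k$-efficient item, and let $(x',p')\in M$ maximize $v_jx_j-\lambda_kp/2$. By~\eqref{eq:ineff} and the optimality of the two choices,
\[
v_jx_j^k+S_k-\tfrac34\lambda_kD_k\ \ge\ v\cdot x^k-\lambda_kD_k\ \ge\ v_jx'_j-\lambda_kp'\ \ge\ v_jx_j^k-\tfrac12\lambda_k(D_k+p').
\]
Thus $D_k\le2p'+4S_k/\lambda_k$. The point $(x'_j,p'/2)$ lies on the envelope, and all pieces to its left are $k$-cheap. So $p'/2\le d_{\le k}(v)$, which proves~\eqref{eq:nudge}. Consequently,
\begin{equation}\label{eq:split}
\Psi_c(\delta(v))\le4\Psi_c(d(v))+8\sum_{k=1}^K\min\Big(\frac{S_k}{2\lambda_k},b_k\Big).
\end{equation}

The rarity of $\mathcal E$ will pay for the $K$ terms in this sum. Fix $k$ and let $G(t)=\Pr[Y_k>t]$. By Lemma~\ref{lem:square},
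\[
\Pr[\mathcal E\text{ and }S_k>2t]\le\min(K^{-4},G(t)^2)\le G(t)^{3/2}/K.
\]
Let $y(q)=\inf\{t\ge0:G(t)\le q\}$, so that $Y_k$ is distributed as $y(q)$ for uniform $q$. Draw $T=y(u^2)$, where $u$ is uniform and independent of the buyer. If $q\le u^2<G(t)$, then $t<T\le y(q)$. Hence
\begin{equation}\label{eq:dom}
\Pr[t<T\le Y_k]\ge\int_0^{\sqrt{G(t)}}u^2\,du=\frac{G(t)^{3/2}}3\ge\frac K3\Pr[\mathcal E\text{ and }S_k>2t].
\end{equation}
Offer any probability of a voucher of size $T/\lambda_k$, at a price equal to the expected size. If $T\le Y_k$, the voucher is worth at least $T$, because $k$-efficient items give value at least $\lambda_k$ per unit of weight. The menu then secures the vector with $T/\lambda_k$ in coordinate $k$ and zeros elsewhere. Integrating~\eqref{eq:dom} over $t\in[0,\lambda_kb_k)$ and averaging over $c$ gives
\[
\E\Big[\one_{\mathcal E}\min\Big(\frac{S_k}{2\lambda_k},b_k\Big)\Big]
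\le\frac3K\,\E\Big[\one_{T\le Y_k}\min\Big(\frac T{\lambda_k},b_k\Big)\Big]\le\frac{3A}K.
\]
Together with~\eqref{eq:split}, this yields the bound $4A+24A$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Write $\delta^{(\ell)}=\sum_jX_j$, where $X_j=\delta^j(v)$ if $(j,q_j)$ is in class $\ell$ and $X_j=0$ otherwise. The $X_j$ may be correlated. We build a separate menu that secures a sum of independent copies.

Independently for each $j$ with $\pi_j>0$, the seller draws a fresh quantile vector, conditioned on its $j$-th pair being in class $\ell$. Let $\tilde v$ be the corresponding value vector. For every $k$ with $\delta^j_k(\tilde v)>0$, she offers a tranche of item $j$ with
\[
\text{quantity }\ \lambda_k\delta^j_k(\tilde v)/\tilde v_j
\qquad\text{and unit price }\ \tilde v_j/\lambda_k.
\]
By Lemma~\ref{lem:charge}, the quantities sum to at most $1$ and the unit prices are at least $\beta_j$. The whole tranche costs $\delta_k^j(\tilde v)$.

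Let $X'_j=\delta^j(\tilde v)$ if the real buyer's pair $(j,q_j)$ is marked and has rank at most $2^{-\ell}\pi_j$. Let $X'_j=0$ otherwise, and also when $\pi_j=0$. On the former event $v_j\ge\tilde v_j$, so tranches $1,\dots,k$ of item $j$ are $k$-cheap for every $k$. Hence the menu secures $\sum_jX'_j$, and $\E\Phi(\sum_jX'_j)\le A$. That event has probability $2^{-\ell}\pi_j$, the same as class $\ell$. So $X'_j$ has the law of $X_j$, and the $X'_j$ are independent.

Realize the families $(X_j)$ and $(X'_j)$ independently of each other. Monotonicity and~\eqref{eq:dr} give
\[
\Phi\Big(\sum_jX_j\Big)\le\Phi\Big(\sum_jX'_j\Big)+\sum_j\Big[\Phi\Big(X_j+\sum_{i<j}X'_i\Big)-\Phi\Big(\sum_{i<j}X'_i\Big)\Big].
\]
In expectation we may replace $X_j$ by $X'_j$ in the $j$-th bracket. The sum then telescopes, and $\E\Phi(\delta^{(\ell)})\le2\,\E\Phi(\sum_jX'_j)\le2A$. \qed

\subsection{Proof of Lemma~\ref{lem:core}}

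Let $Z_h$ be the sum of $\min(v_j,\tau_h)$ over the items in band $h$. Put $\mu_k=\sum_{h\le k}\E Z_h$ and $\bar\delta=\E\delta^{\core}$. By concavity, it suffices to show $\Phi(\bar\delta)\le148A$. Unmarked values in band $h$ are at most $\tau_h$, so Lemma~\ref{lem:charge} gives
\begin{equation}\label{eq:cap}
\sum_{i\le k}\lambda_i\bar\delta_i\le\mu_k\qquad\text{for all }k.
\end{equation}

If $\E Z_h>0$, then band $h$ has marked measure $8K$, so $\E Z_h\ge8K\tau_h$. By independence, $\operatorname{Var}Z_h\le\tau_h\E Z_h\le(\E Z_h)^2/(8K)$. Chebyshev's inequality and a union bound show that, with probability at least $1/2$, we have $Z_h\ge\E Z_h/2$ for all $h$. Call such a $v$ \emph{typical}.

Let $Q_k=\mu_k/(4\lambda_k)$ and $Q_0=\mu_0=0$. We claim that for typical $v$, if $0\le h<k$ and $\mu_h\le\mu_k/8$, then
\begin{equation}\label{eq:upgrade}
Q_h\le Q_k/8\qquad\text{and}\qquad g_v(Q_k)-g_v(Q_h)\ge\lambda_k(Q_k-Q_h).
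\end{equation}
The first inequality holds because the rates decrease. For the second, the items in bands $h+1,\dots,k$ have total value at least $(\mu_k-\mu_h)/2\ge7\mu_k/16$. A voucher of size $Q_0$ takes none of this value. For $h\ge1$ these items are not $h$-efficient, so a voucher of size $Q_h$ takes at most $\lambda_hQ_h\le\mu_k/32$ of it. At least $\mu_k/4=\lambda_kQ_k$ remains, at a value of at least $\lambda_k$ per unit of weight. Spending the extra $Q_k-Q_h$ on it proves~\eqref{eq:upgrade}.

An index $k$ with $\bar\delta_k>0$ has $\mu_k>0$; assign it to \emph{phase} $\lfloor\log_8\mu_k\rfloor$. Keep either the even or the odd phases, and let $\hat\delta$ be $\bar\delta$ restricted to the kept indices. By subadditivity, one choice has $\Phi(\hat\delta)\ge\Phi(\bar\delta)/2$.

We build a voucher menu by processing the kept indices in increasing order, starting from the zero lottery. Let $\mathcal B$ be the lottery reached at the start of the current phase. At step $k$, move probability
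\[
\alpha_k=\frac{\lambda_k\bar\delta_k}{8\mu_k}
\]
from $\mathcal B$ to the size $Q_k$. That is, the new lottery gives $Q_i$ with probability $\alpha_i$ for each processed index $i$ of this phase, and draws from $\mathcal B$ otherwise. By~\eqref{eq:cap}, the $\alpha_k$ of one phase sum to at most $1$. Price each lottery at its expected size.

Every size $Q_h$ in the support of $\mathcal B$ is $Q_0$ or comes from at least two phases earlier, so $\mu_h\le\mu_k/8$. By~\eqref{eq:upgrade}, step $k$ is a stochastic improvement and raises the price by at least
\[
\tfrac78\alpha_kQ_k=\tfrac7{256}\bar\delta_k\ge\bar\delta_k/37.
\]
Also by~\eqref{eq:upgrade}, a typical buyer gains at least $\lambda_k$ per unit of price during this step. So the menu is $\beta$-simple and secures $\hat\delta/37$ at every typical $v$. We conclude that $A\ge\frac12\Phi(\hat\delta/37)\ge\Phi(\bar\delta)/148$. \qed

\section{Many Buyers}\label{sec:many}

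We now prove Theorem~\ref{thm:main} in full, with approximation ratio $4\gamma$. The opportunity costs of Section~\ref{sec:one} play the role of Lagrange multipliers for the supply constraints.

\begin{proof}[of Theorem~\ref{thm:main}]
Assume $\Rev>0$. For each profile of simple menus, let the buyers choose with their values halved. Record the total expected revenue $r$ and the vector $y\in\R_+^m$ of total expected requests. Let $\mathcal P$ be the convex hull of all pairs $(r,y)$ obtained this way. We first show that for every $\xi\in\R^m_+$,
\begin{equation}\label{eq:lagrange}
\sup_{(r,y)\in\mathcal P}\,(r-\xi\cdot y)+\|\xi\|_1\ge\frac{\Rev}{2\gamma}.
\end{equation}

Take any BIC and interim IR mechanism. Let $R_i$ and $a_i$ be the expected payment and allocation of buyer $i$, so $\sum_ia_i\le\one$. For some value of his signal, the conditional expectation of $p-1024\,\xi\cdot x$ is at least $R_i-1024\,\xi\cdot a_i$. Given that signal, his interim options, together with $(0,0)$, form a finite menu. Delete the options with $p<1024\,\xi\cdot x$. Types whose options survive still find them optimal, so the remaining menu earns at least $R_i-1024\,\xi\cdot a_i$.

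Theorem~\ref{thm:one} with $\beta=16\xi$ gives a $2\xi$-safe simple menu that earns at least a $1/\gamma$ fraction of this amount from halved values. Subtracting $\xi\cdot x$ from each payment leaves at least half of its revenue. Summing over buyers, we obtain $(r,y)\in\mathcal P$ with
\[
r-\xi\cdot y\ge\frac1{2\gamma}\Big(\sum_iR_i-1024\|\xi\|_1\Big).
\]
Since $\gamma\ge512$, this proves~\eqref{eq:lagrange}.

Next, we claim that $\mathcal P$ meets the open convex set of pairs with $r>\Rev/(4\gamma)$ and $y_j<1$ for all $j$. Otherwise, a separating hyperplane gives a nonzero $(\alpha,\xi)\ge0$ with
\[
\alpha r-\xi\cdot y\le\alpha\,\Rev/(4\gamma)-\|\xi\|_1\qquad\text{for all }(r,y)\in\mathcal P.
\]
Since $(0,0)\in\mathcal P$, we must have $\alpha>0$. Dividing by $\alpha$ contradicts~\eqref{eq:lagrange}.

A point of this intersection is a finite mixture of profiles. Draw each buyer's menu independently from his marginal of the mixture, which preserves $r$ and $y$. Let $y_{ij}$ be the probability that buyer $i$ requests item $j$, so $\sum_iy_{ij}\le1$.

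Visit the buyers in order. If buyer $i$ requests item $j$ and it is still available, award it with probability $1/(2-\sum_{i'<i}y_{i'j})$. By induction, the item is available to him with probability $1-\frac12\sum_{i'<i}y_{i'j}$, independently of his type and menu. So each request is granted with probability exactly $1/2$, and an option $(x,p)$ gives him utility $(v/2)\cdot x-c(p)$. Choosing according to halved values is therefore optimal and gives nonnegative utility. The direct version of this mechanism is BIC and interim IR, and it earns at least $\Rev/(4\gamma)$. \qed
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:wealth}. The lower bound holds for a class much larger than the simple menus. Given a menu, let
\[
U_v(p)=\max\{v\cdot x:(x,p')\text{ is an option and }p'\le p\}.
\]
The menu is \emph{monotone} if $U_{v'}-U_v$ is nondecreasing in $p$ whenever $v'\ge v$.

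Simple menus are monotone. For a separate menu, $U_v$ is the value of a fractional knapsack. Its slope is the decreasing rearrangement of the ratios of value to price, and this can only grow with $v$. For the same reason, $g_{v'}-g_v$ is nondecreasing for $Q>0$. It is also nonnegative and vanishes at $Q=0$. Its expectation therefore increases along the lotteries of a voucher menu.

\paragraph{\bf Overview of Our Approach.}
We choose $L$ allocations such that a buyer with values $(1,2^\ell)$ likes the $\ell$-th one best, whatever his wealth. We then improve these allocations in rotation, by steps too small to change anyone's favorite. Each step is sold to a new and much richer wealth level, at a price tailored to $\ell$. Every $\ell$ then yields constant revenue, while a monotone menu earns only a constant in total.

\paragraph{\bf The Instance.}
For an integer $L\ge3$, let
\[
J=L2^{L+1},\qquad N=LJ,\qquad\eta=\frac1{2J}=\frac{2^{-L}}{4L}.
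\]
Suppose $K\ge(L+1)N$. By taking every $(L+1)$-th of the $K$ dyadic intervals, we find $c_1,\dots,c_N\in\mathcal C$ whose slopes at zero, $1/\theta_t$, satisfy $\theta_{t+1}\ge2^L\theta_t$.

Replacing every $c(p)$ by $c(\eps\theta_1p)/\eps$ only changes the units of money and utility. Taking $\eps$ small, we may therefore assume that $\theta_1=1$ and
\begin{equation}\label{eq:linear}
c_t(p)\le\frac{3p}{2\theta_t}\qquad\text{for all }t\text{ and all }p\le\theta_t.
\end{equation}
Draw $\theta\in\{\theta_1,\dots,\theta_N\}$ with $\Pr[\theta\ge\theta_t]=1/\theta_t$, and give the buyer the corresponding cost. Independently, draw $v_1,v_2$ i.i.d.\ from $\{1,2,4,\dots,2^L\}$ with $\Pr[v_j\ge2^\ell]=2^{-\ell}$.

\begin{lemma}\label{lem:small}
In this instance, every monotone menu earns at most $8$, and every deterministic menu earns at most $24$.
\end{lemma}

\begin{lemma}\label{lem:large}
In this instance, $\Rev\ge L/32$.
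\end{lemma}

\begin{proof}[of Theorem~\ref{thm:lower} and Corollary~\ref{cor:wealth}]
The theorem is trivial for bounded $K$. For large $K$, the largest $L$ with $L^2(L+1)2^{L+1}\le K$ is $(1-o(1))\log_2K$, and the two lemmas give the theorem.

In the corollary, the upper bounds come from Theorem~\ref{thm:main} and the lower bounds from Theorem~\ref{thm:lower}. In (a), every slope of $c_b$ on $[0,b)$ is a value of $\varphi'$, and $\varphi'(b)$ is the slope of $c_b$ at zero. In (b), $c_b(4p)<\infty$ implies that the slope $1/(b-p)$ lies in $[1/H,4/3]$, while the slopes at zero fill $[1/H,1]$. In (c), dividing utility by $\theta$ gives the cost $p/\theta$ for $p\le b$ and $\infty$ beyond. Its slopes again range over $[1/H,1]$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:small}}

For any $P>0$, at most one $t$ has $\theta_t<P\le2^L\theta_t$. This $t$ contributes at most $(1/\theta_t)(\theta_t/P)$ to $\Pr[\theta v_j\ge P]$. Also $\Pr[\theta\ge P]\le1/P$, so $\Pr[\theta v_j\ge P]\le2/P$. Hence $W=2\theta\max(v_1,v_2)$ satisfies $\Pr[W\ge P]\le8/P$.

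Suppose type $(v,c_t)$ pays $P$ in a monotone menu. Let $v'$ have both coordinates equal to $\max(v_1,v_2)$. For all $p<P$,
\[
U_{v'}(P)-U_{v'}(p)\ge U_v(P)-U_v(p)\ge c_t(P)-c_t(p)\ge(P-p)/\theta_t.
\]
So a quasi-linear buyer with values $\theta_tv'$ pays at least $P$. Such a buyer has value $W$ for a single good that is allocated with probability $(x_1+x_2)/2$. By Myerson's bound, the revenue is at most $8$.

In a deterministic menu, at most three positive prices are ever paid, one for each nonempty set. A price $P$ is paid only if $W\ge P$, so each earns at most $8$. \qed

\subsection{Proof of Lemma~\ref{lem:large}}

For $\ell=1,\dots,L$, let
\[
u_\ell=(1,2^\ell),\qquad z_\ell=\Big(1-\frac\ell L,\ \frac3{2L}\sum_{i=1}^\ell2^{-i}\Big)\in[0,1]\times[0,\tfrac12].
\]
We have $u_\ell\cdot(z_i-z_{i-1})=(\frac32\,2^{\ell-i}-1)/L$. This is at least $1/(2L)$ for $i\le\ell$ and at most $-1/(4L)$ for $i>\ell$. Therefore
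\begin{equation}\label{eq:margin}
u_\ell\cdot(z_\ell-z_i)\ge\frac1{4L}\ge2^\ell\eta\qquad\text{for all }i\ne\ell.
\end{equation}
For $t=(r-1)L+\ell$ with $1\le r\le J$ and $1\le\ell\le L$, offer the allocation $z_\ell+(0,r\eta)$ at the price $p_t=\theta_t2^\ell\eta/2$. It is feasible because $r\eta\le1/2$. The prices increase with $t$.

Consider type $(u_\ell,c_t)$. Option $t$ gives him at least $2^\ell\eta$ more value than the null option and than every earlier option. For earlier options with another index $i$, this follows from~\eqref{eq:margin}. For those with the same index, it holds because $r$ has grown. By~\eqref{eq:linear}, paying $p_t$ costs him at most $\frac34\,2^\ell\eta$. So he chooses option $t$ or a later one, and pays at least $p_t$.

This type has probability at least $\frac1{2\theta_t}\cdot\frac12\cdot2^{-\ell-1}$, so it contributes at least $\eta/16$. The $N$ types together contribute at least $N\eta/16=L/32$. \qed

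\section{Regular Income}\label{sec:regular}

We now consider one quasi-linear buyer with values $\theta v$. The factor $\theta>0$ is \emph{regular}: it has a positive density on an interval, and $t\Pr[\theta\ge t]$ is concave as a function of the quantile $\Pr[\theta\ge t]$. Let $\SRev$ and $\BRev$ be the best revenues from deterministic item prices and from a deterministic bundle price.

\medskip
\noindent{\bf Theorem~\ref{thm:regular}.} $\Rev\le6\,\SRev+152\,\BRev$.
\medskip

The instance of Section~\ref{sec:lower} relies on $t\Pr[\theta\ge t]$ having many separated peaks. Regularity makes this function nearly decreasing above the median. That lets us compare a menu with a random price for the buyer's favorite item.

\begin{proof}
Scale so that $\Pr[\theta\ge1]=1/2$. Let $R(t)=t\Pr[\theta\ge t]$ and $R^*(t)=\sup_{t'\ge t}R(t')$. A nonnegative concave function $f$ on $(0,1)$ has $f(q')\le2f(q)$ whenever $q'\le q\le1/2$. Hence $R^*(t)\le2R(t)$ for $t\ge1$, and $R^*\le1$ everywhere.

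By monotone convergence, it suffices to bound the revenue from options priced below a fixed bound. Replace these options and $(0,0)$ by their closed convex hull. The choices of the types who bought them remain optimal. So we may assume that the menu is compact and convex. Then $U_v(P)$ is concave and nondecreasing. So is $y_j(P)$, the largest allocation of item $j$ available at price at most $P$.

Fix $v$. Let $j$ be its largest coordinate, $V=\sum_iv_i$, and $s=V-v_j$. Let $(x,p)$ be the choice of type $\theta v$, and let $(x',p'_j)$ maximize $2\theta v_jx_j-p$ over the menu. Then
\[
\theta v_jx_j+\theta s-p\ \ge\ \theta v_jx'_j-p'_j\ \ge\ \theta v_jx_j-(p+p'_j)/2.
\]
So $p\le p'_j+2\theta s$, and therefore $p\le2p'_j+\min(p,4\theta s)$. Define $p'_i$ in the same way for every item $i$. Myerson's bound gives $\sum_i\E p'_i\le2\,\SRev$, so the first term contributes at most $4\,\SRev$.

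For the second term, assume $s>0$. If $p>P$, then concavity gives $U'_v(P)\ge1/\theta$. Thus $\min(p,4\theta s)>P$ requires $\theta\ge\max(1/U'_v(P),\,P/(4s))$. It follows that
\begin{equation}\label{eq:integral}
\E_\theta\min(p,4\theta s)\le\int_0^\infty\min\Big\{1,\ \frac{4s}P,\ R^*\Big(\frac P{4s}\Big)U'_v(P)\Big\}\,dP.
\end{equation}
If $v_j<4s$, this is at most $\int U'_v\le V\le5s$. So let $v_j\ge4s$. The range $P\le v_j$ contributes at most $\int_0^{v_j}\sqrt{4s/P}\,dP\le4\sqrt{sV}$.

For the remaining range, note that $v_jy_j\le U_v\le v_jy_j+s$. So $U'_v-v_jy'_j$ has integral at most $s$ over every interval. The weight $R^*(P/(4s))$ is nonincreasing with values in $[0,1]$, so it is an average of indicators of intervals. Hence
\begin{align*}
\int_{v_j}^\infty R^*\Big(\frac P{4s}\Big)U'_v(P)\,dP
&\le s+v_j\int_{v_j}^\infty R^*\Big(\frac P{4s}\Big)y'_j(P)\,dP\\
&\le s+2\int_0^\infty P\,\Pr\nolimits_\theta[\theta v_j\ge P]\,y'_j(P)\,dP.
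\end{align*}
The last step uses $R^*(P/(4s))\le R^*(P/v_j)\le2R(P/v_j)$. Bound the last integral by the sum of the corresponding integrals over all items, and average over $v$. Each $y_i$ is a fixed function with $\int y'_i\le1$, so that sum has expectation at most $\SRev$. Altogether,
\[
\Rev\le6\,\SRev+5\,\E s+4\,\E\sqrt{sV}.
\]

Let $r=\sup_tt\Pr[V\ge t]$, which we may assume is positive. Since $\Pr[\theta\ge1]=1/2$, we have $r\le2\,\BRev$. Lemma~\ref{lem:square} gives $\Pr[s>t]\le(2r/t)^2$, so $\E s\le4r$. With $a=t^{4/3}r^{-1/3}$,
\[
\Pr[\sqrt{sV}>t]\le\Pr[V>a]+\Pr[s>t^2/a]\le5(r/t)^{4/3}.
\]
Hence $\E\sqrt{sV}\le4\cdot5^{3/4}r\le14r$. The last two terms of the bound total at most $76r\le152\,\BRev$. \qed
\end{proof}

\section{Conclusion and Future Directions}

For additive buyers with independent tastes, we determined the worst-case loss of our simple mechanisms under every concave utility for money. Up to absolute constants, it is the logarithm of twice the number of scales of marginal utility. Hard budgets are the case of one scale.

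The mechanism of Theorem~\ref{thm:main} is BIC and interim IR, and we have proved only that it exists.

\medskip
\noindent{\bf Question 1.} {\em Can the same guarantee be achieved in dominant strategies, and can such a mechanism be computed in polynomial time?}
\medskip

Theorem~\ref{thm:regular} concerns one buyer with a linear cost.

\medskip
\noindent{\bf Question 2.} {\em Does regularity of wealth restore a constant approximation for many buyers, or for all power and logarithmic utilities?}

\appendix
\section{Proofs of Lemmas~\ref{lem:square} and~\ref{lem:phi}}\label{apx:proofs}

\begin{proof}[of Lemma~\ref{lem:square}]
When $Y>t$, let $J$ be the first index at which the partial sum exceeds $t$. If $S>2t$, then $J$ exists and $\sum_{i>J}X_i\ge S-t>t$. The event $J=j$ depends only on $X_1,\dots,X_j$. Therefore
\[
\Pr[S>2t]\le\sum_j\Pr[J=j]\,\Pr\Big[\sum_{i>j}X_i>t\Big]\le\Pr[Y>t]^2. \tag*{\qed}
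\]
\end{proof}

\begin{proof}[of Lemma~\ref{lem:phi}]
The quantity $\min(d_{\le i},b_i)$ is at most $d_{\le k}$ if $i\le k$, and at most $b_{k+1}$ if $i>k$. So $\Psi_c\le\Phi_c$. For the other direction, let $k$ be the largest index in $\{1,\dots,K\}$ with $d_{\le k}\le b_k$, or $k=0$ if there is none. Then both $d_{\le k}$ and $b_{k+1}$ are at most $\Psi_c(d)$, so $\Phi_c\le2\Psi_c$.

The function $\Phi_c$ is a minimum of nondecreasing affine functions, and its $K$-th term vanishes at $0$. So it is nondecreasing and concave, with $\Phi_c(0)=0$.

Let $k$ and $k'$ attain the minima in $\Phi_c(d+e)$ and $\Phi_c(d+f)$. Inequality~\eqref{eq:dr} is symmetric in $e$ and $f$, so assume $k\ge k'$. Since $e_{\le k}\ge e_{\le k'}$,
\begin{align*}
\Phi_c(d+e)+\Phi_c(d+f)&\ge(d_{\le k}+b_{k+1})+\big((d+e+f)_{\le k'}+b_{k'+1}\big)\\
&\ge\Phi_c(d)+\Phi_c(d+e+f).
\end{align*}
Averaging over $c$ gives~\eqref{eq:dr}. Taking $d=0$ gives subadditivity. \qed
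\end{proof}

\end{document}
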